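\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Generalized Low-Rank Tensor Contextual Bandits\\ below the $d^{3/2}\sqrt T$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits whose actions are $d_1\times d_2\times d_3$ tensors and whose rewards follow a generalized linear model with a parameter of tubal rank $r$. Put $d=d_1+d_2$. The G-LowTESTR algorithm of Yi et al.\ (2023) has a regret bound of order at least $d^{3/2}\sqrt{d_3T}/\omega$, where $\omega$ is the smallest nonzero singular value of the parameter. For general arm sets the exponent $3/2$ is the best known even for matrices, and it has been conjectured to be optimal. We show that under their assumptions, with sub-Gaussianity of the actions removed, regret $\tO(r^{1/20}d^{29/20}\sqrt{d_3T}/\omega)$ is attainable once $T$ exceeds an explicit polynomial. The proof uses stochastic localization to control the quadratic error that subspace methods discard. We also prove a lower bound $\widetilde\Omega(d_3d^{5/4}\sqrt T)$ for tubal rank one. For well-conditioned parameters of tubal rank one, the exponent of $d$ is thus narrowed from $[1,3/2]$ to $[5/4,29/20]$. The upper bound is information-theoretic: the policy is not computationally efficient.

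\medskip\noindent
\emph{Keywords:} low-rank bandits, transformed t-SVD, minimax regret, stochastic localization
\end{abstract}

\section{Introduction}
In a bandit problem a learner takes one action per round and sees the reward of that action only, so it must weigh learning against earning. When an action combines several objects, such as a drug, a target and a disease, its features form a tensor. When the response is a click or a count, a generalized linear model is the natural description. The number of coefficients is then large, and one hopes that low rank makes them cheaper to learn.

Yi et al.\ (2023) formulated this problem for low tubal rank. Their main result (Theorem 2 there) bounds the regret of G-LowTESTR by
\begin{equation}\label{eq:old}
\tO\left(\frac{d^{3/2}\sqrt{\ell d_3T}}{\sqrt a\,(1-\gamma)\,\omega_{\min}}\right),\qquad d=d_1+d_2 .
\end{equation}
Here $\ell$ normalizes the transform, $\omega_{\min}$ is the smallest nonzero singular value of the transformed parameter, and $a,\gamma\in[0,1]$ describe the spectra of the actions. This paper lowers the exponent $3/2$.

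\subsection{Where the exponent $3/2$ comes from}
Consider a matrix parameter $uv^\top$ with unit vectors $u,v$. Exploring for $T_1$ rounds leaves errors $\hat u-u$ and $\hat v-v$ of squared length about $d^3/T_1$. A linear bandit on the estimated tangent space misses their product, which may cost $d^3/T_1$ per round. Balancing $T_1$ against $Td^3/T_1$ gives $d^{3/2}\sqrt T$. To do better one must explore less and still control that product.

\subsection{Contributions}
We consider two questions.
\begin{itemize}
\item Is $d^{3/2}\sqrt T$ the true rate for arm sets that admit a well-conditioned exploration distribution?
\item If not, is the true rate $d\sqrt T$, as a count of parameters would suggest?
\end{itemize}
Both answers are negative.

\subsubsection{Model}
We keep the model of Yi et al.\ and weaken its assumptions. The exploration distribution need not be sub-Gaussian, and $a$ and $\gamma$ do not appear.

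\subsubsection{Algorithm}
Our policy adds a stage that learns the quadratic error from nearly optimal arms, which are cheap to play. The stage rests on a selection theorem for quadratic rewards (Theorem~\ref{thm:select}).

\subsubsection{Theory}
Theorem~\ref{thm:regret} improves \eqref{eq:old} by a factor of at least $(d/r)^{1/20}$, uniformly in $d_3$. For well-conditioned parameters it improves the best known bound for matrices by the same factor. Theorem~\ref{thm:lower} raises the exponent in the lower bound from $1$ to $5/4$.

\subsubsection{Practical scope}
The gain is proved only for horizons beyond a polynomial of high degree. One step of the policy is obtained by a minimax argument, and we have no efficient implementation of it. We therefore report no experiments.

\subsection{Organization of the paper}
Section 2 reviews earlier work and Section 3 sets out the model. Section 4 gives the algorithm and its regret, Section 5 the lower bound, and Section 6 some open problems. All proofs are in the appendices.

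\section{Related work}
For matrices, Jun et al.\ (2019) introduced the strategy of exploring a subspace and then refining, with regret $\tO(d^{3/2}\sqrt{rT}/\omega)$. Lu et al.\ (2021) obtained $\tO(d^{3/2}\sqrt{rT})$ on general arm sets by an inefficient covering algorithm, and proved the lower bound $\Omega(dr\sqrt T)$. Both papers conjectured that $d^{3/2}\sqrt{rT}$ is optimal. The revised bound of Kang et al.\ (2022) has leading term $\sqrt{M_0drT}/\omega$, where $M_0$ bounds the second moment of a score function. For arms of Frobenius norm at most one, the Cram\'er--Rao inequality forces $M_0\ge d_1d_2$, so the exponent is again $3/2$. The rate $dr\sqrt T$ stated by Xue et al.\ (2026) uses the same exploration length and suppresses $M_0$. Better rates are known for special arm sets: products (Jang et al., 2021), balls (Lattimore and Hao, 2021; Huang et al., 2021), and sets with favorable design constants (Jang et al., 2024).

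For tensors, Shi et al.\ (2023) treat Tucker rank, and Li et al.\ (2025) obtain $T^{2/3}$ regret for several structures. Liu et al.\ (2026) give matching bounds for low slice rank when a menu of fixed size is drawn afresh in each round. That setting does not cover a fixed, possibly infinite, arm set.

The works closest to ours are Yi et al.\ (2023) and Lu et al.\ (2021), and our first two stages adapt their ideas. The third stage borrows minimax duality as used by Bubeck et al.\ (2015), the bound on posterior variance by information (Russo and Van Roy, 2016), stochastic localization and its log-determinant potential (Eldan, 2013, 2020; El Alaoui and Montanari, 2022), and $K$-convexity (Pisier, 1989). To our knowledge Lemmas~\ref{lem:cov} and~\ref{lem:width}, which make these tools work together, are new. Rajaraman and Han (2026) proved lower bounds above $d\sqrt T$ for convex bandits, a different function class.

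\section{The generalized low-rank tensor contextual bandits model}
In round $t$ the learner chooses $\mathcal X_t$ from a known compact set $\mathbb X\subset\R^{d_1\times d_2\times d_3}$. It receives $\mu(\ip{\mathcal X_t}{\mathcal W^*})$ plus independent centered $\sigma_0$-sub-Gaussian noise. The regret is
\[
R_T=\sum_{t=1}^T\Big[\max_{\mathcal X\in\mathbb X}\mu(\ip{\mathcal X}{\mathcal W^*})-\mu(\ip{\mathcal X_t}{\mathcal W^*})\Big].
\]
Let $L$ be a known real matrix with $LL^\top=\ell I$ (Kernfeld et al., 2015). We identify a tensor $\mathcal A$ with the block-diagonal matrix $A$ whose blocks, called slices, are the frontal slices of $\mathcal A\times_3L/\sqrt\ell$. This preserves inner products. Tubal rank at most $r$ means that each slice of $W^*\ne0$ has rank at most $r$. The \emph{gap} of an arm $X$ is $\max_{X'\in\mathbb X}\ip{X'-X}{W^*}$.

As in Yi et al., the learner knows $T$, $\mu$, $r\le\min\{d_1,d_2\}$, and a lower bound $\omega$ on the nonzero singular values of $W^*$. In their notation one may take $\omega=\omega_{\min}/\sqrt\ell$. Set
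\[
p=d^2d_3,\qquad \bar r=\min\{rd_3,\omega^{-2}\},\qquad
\kappa=\frac1{\omega\sqrt{\bar r}}\ge1,\qquad \rho=(d/r)^{1/10}.
\]

\begin{assumption}[Boundedness]\label{as:1}
$\|W^*\|_F\le1$, and $\|X\|_F\le1$ for all $X\in\mathbb X$.
\end{assumption}
Consequently $W^*$ has total rank at most $\bar r$, and $\kappa$ acts as a condition number.

\begin{assumption}[Exploration]\label{as:2}
Some distribution on $\mathbb X$ satisfies $\E[\operatorname{vec}(\mathcal X)\operatorname{vec}(\mathcal X)^\top]\succeq(c_0/p)I$.
\end{assumption}
This follows from the Hessian and link assumptions of Yi et al.

\begin{assumption}[Link]\label{as:3}
On $[-1,1]$ we have $0<c_\mu\le\mu'\le M$ and $|\mu''|\le M$.
\end{assumption}
The linear, logistic and Poisson links qualify. Throughout, $\tO$ hides dependence on $c_0,c_\mu,M,\sigma_0$ and fixed powers of $\log(pT/(\omega\delta))$, where $\delta\le1/2$ is the failure probability.

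\section{An algorithm for generalized low-rank tensor contextual bandits}
\subsection{The G-LowTEEL algorithm}
The algorithm has three stages: explore, eliminate, localize. It uses the parameters
\begin{equation}\label{eq:tau}
\tau=\Big(\frac{p\omega\rho}{Td\sqrt{\bar r}}\Big)^{1/2},\qquad
\Delta=\frac{\tau d\sqrt{\bar r}}{\omega},\qquad\text{so that}\qquad
\frac p\tau=\frac{T\Delta}\rho=\sqrt{\frac{\kappa pd\bar rT}{\rho}} .
\end{equation}
We call the horizon \emph{long} if
\begin{equation}\label{eq:long}
T\ge\iota\,p^5\omega^{-3},\qquad \iota=C\log^{C}\big(pT/(\omega\delta)\big),
\end{equation}
for a sufficiently large $C$ depending only on $c_0,c_\mu,M,\sigma_0$.

\subsubsection{Explore the low-rank subspace}
The first stage provides coordinates for the parameter.

\begin{lemma}\label{lem:chart}
Let the horizon be long. With probability $1-\delta$, after $\tO(p/\tau)$ pulls the learner knows orthonormal row and column bases for the slices, and a diagonal matrix $S\succeq(\omega/2)I$, such that in these bases $W^*=W(z^*)$, where
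\begin{equation}\label{eq:chart}
W(z)=\begin{pmatrix}S+\sqrt\tau z_0&\sqrt\tau z_2\\ \sqrt\tau z_1&\tau z_1(S+\sqrt\tau z_0)^{-1}z_2\end{pmatrix}.
\end{equation}
The matrices $z_0,z_1,z_2$ are block diagonal across slices and have $n\le d\bar r$ free entries in total. Moreover $\sqrt\tau\|z_i^*\|_\op\le2\varepsilon$ for a known $\varepsilon=\tO(\sqrt{d\tau})\le\omega/16$.
\end{lemma}
The lower right block has Frobenius norm $\tO(\Delta)$. Ignoring it may cost $T\Delta$, which by \eqref{eq:tau} is $\rho$ times the cost of exploration.

\subsubsection{Eliminate poor arms}
The second stage is phased elimination, with least squares over a net of low-rank tensors.

\begin{lemma}\label{lem:elim}
For any $\Delta'\in[1/T,1]$ there is a procedure that, with probability $1-\delta$, incurs regret $\tO(pd\bar r/\Delta')$ and returns a finite set $\mathbb X'\subset\mathbb X$ in which all gaps are $O(\Delta')$ and some gap is at most $1/T$.
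\end{lemma}

\subsubsection{Localize among the remaining arms}
In the coordinates \eqref{eq:chart}, $\ip X{W(z)}$ is almost quadratic in $z$. Exploration arms supply a nearly Gaussian observation of $z^*$, and arms in $\mathbb X'$ can be queried cheaply. The next definition isolates this situation. We write $|\cdot|$ for the Euclidean norm.

\begin{definition}[Quadratic selection problem]\label{def:q}
An unknown $z$ lies in a finite set $\mathcal Z\subset\R^n$. We are given a finite family $\mathcal F$ of polynomials of degree at most two, whose Hessians satisfy
\begin{equation}\label{eq:H}
\|H_f\|_F^2\le r,\qquad \E\max_{f\in\mathcal F}|H_fg|^2\le d\qquad\big(g\sim N(0,I_n),\ 1\le r\le d\big).
\end{equation}
A query of $f$ returns an independent Bernoulli variable of mean $q_f(z)$, where $q_f$ is known and
\begin{equation}\label{eq:nu}
|f(z)-f(z')|\le\nu|q_f(z)-q_f(z')|+1\qquad(z,z'\in\mathcal Z).
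\end{equation}
The number $\Lambda\ge\max\{3,n,d\}$ bounds $|z|$, $|f(z)|$ and $|\nabla f(z)|$ on $\mathcal Z$.
\end{definition}

\begin{theorem}[Selection under quadratic rewards]\label{thm:select}
Let $J=\lceil3\log_2\Lambda\rceil$ and $N=\lceil\nu^2\log|\mathcal Z|/r+\log\Lambda\rceil$. There is a randomized procedure that uses one Gaussian sample with mean $z$ and covariance $I/(J+2)$, makes at most $8N$ queries, and returns $\hat f\in\mathcal F$ such that for every $z\in\mathcal Z$
\[
\max_{f\in\mathcal F}f(z)-\E\hat f(z)\le C(\log\Lambda)^C\sqrt{nd}\,(r/d)^{1/10},
\]
where $C$ is an absolute constant.
\end{theorem}

In these units the quadratic error has size $\sqrt{nd}$, so the theorem gains the factor $\rho$. Informally, the reason is as follows. Queries can reveal only $\log|\mathcal Z|$ nats. At most times, therefore, no arm has a large gradient at the posterior mean in directions that are still uncertain. Gaussian data, released slowly, keep that mean moving at random. The gradients can stay small along such a path only if the Hessians are weak in the uncertain directions, and then the quadratic error is harmless.

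\begin{corollary}\label{cor:select}
Let the horizon be long, and condition on the events of Lemma~\ref{lem:chart} and of Lemma~\ref{lem:elim} with $\Delta'=\Delta$. There is a procedure that incurs regret $\tO(p/\tau)$ and returns an arm of expected gap $\tO(\Delta/\rho)$.
\end{corollary}

\begin{algorithm}[ht]
\caption{Generalized Low-rank Tensor Explore, Eliminate, Localize (G-LowTEEL)}
\begin{algorithmic}[1]
\IF{the horizon is not long, or $\kappa\ge\rho$}
\STATE Apply Lemma~\ref{lem:elim} with $\Delta'=\min\{1,\sqrt{pd\bar r/T}\}$, then play any arm of $\mathbb X'$ until round $T$.
\ELSE
\STATE Find the coordinates of Lemma~\ref{lem:chart}.
\STATE Apply Lemma~\ref{lem:elim} with $\Delta'=\Delta$.
\STATE Run the procedure of Corollary~\ref{cor:select} independently $\lceil\log_2(1/\delta)\rceil$ times.
\STATE Run successive elimination on the returned arms until round $T$.
\ENDIF
\end{algorithmic}
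\end{algorithm}

\subsection{Regret analysis}
\begin{theorem}[Regret of G-LowTEEL]\label{thm:regret}
Under Assumptions~\ref{as:1}--\ref{as:3}, with probability at least $1-5\delta$, G-LowTEEL has regret $\tO(d^{3/2}\sqrt{d_3\bar rT})$. If \eqref{eq:long} holds, then with the same probability
\[
R_T=\tO\Big(\min\big\{1,\sqrt\kappa\,(r/d)^{1/20}\big\}\,d^{3/2}\sqrt{d_3\bar rT}\Big),
\]
and in particular
\[
R_T=\tO\left(\frac{r^{1/20}\,d^{29/20}\sqrt{d_3T}}{\omega}\right).
\]
\end{theorem}

The first bound is the covering rate of Lu et al.\ carried over to tensors, and we claim no novelty for it. The bound \eqref{eq:old} is that rate multiplied by $\kappa/(\sqrt a(1-\gamma))\ge1$. Up to logarithms, Theorem~\ref{thm:regret} is therefore never worse than \eqref{eq:old}, and for long horizons it is better by at least $\sqrt\kappa\,(d/r)^{1/20}$. Table~\ref{tab} compares the rates.

\begin{table}[ht]\centering
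\begin{tabular}{ll}\toprule
G-LowTESTR (Yi et al., 2023)&$d_3\,d^{3/2}\,r^{1/2}\sqrt T/(\sqrt a(1-\gamma))$\\
Covering (Lu et al., 2021, for $d_3=1$)&$d_3\,d^{3/2}\,r^{1/2}\sqrt T$\\
Theorem~\ref{thm:regret}&$d_3\,d^{29/20}\,r^{11/20}\sqrt T$\\ \midrule
Lower bound, Theorem~\ref{thm:lower} ($r=1$)&$d_3\,d^{5/4}\sqrt T$\\
Lower bound (Lu et al., 2021, for $d_3=1$)&$d\,r\sqrt T$\\ \bottomrule
\end{tabular}
\caption{Rates up to logarithms. The upper bounds are for long horizons and $\omega\asymp(rd_3)^{-1/2}$.}\label{tab}
\end{table}

\section{A lower bound}
The quadratic error cannot be removed for free, even in the best-conditioned case.

\begin{theorem}\label{thm:lower}
Let $d_1=d_2=n+1$ with $n$ larger than an absolute constant, let $T\ge n^3d_3^2$, and take $\mu(x)=x$ with standard Gaussian noise. There is an arm set satisfying Assumptions~\ref{as:1} and~\ref{as:2} with $c_0=1$ on which every policy has
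\[
\E R_T\ge c\,d_3\,n^{5/4}\sqrt{T/\log(nT)}
\]
for some $W^*$ of tubal rank one with $\|W^*\|_F\le1$ and all nonzero singular values at least $1/(2\sqrt{d_3})$. Here $c>0$ is absolute.
\end{theorem}

\section{Conclusion and future work}
For well-conditioned parameters of tubal rank one and long horizons, the worst-case regret under Assumptions~\ref{as:1}--\ref{as:3} lies between $d_3d^{5/4}\sqrt T$ and $d_3d^{29/20}\sqrt T$, up to logarithms. We have not closed this gap. It also remains open whether the exponent $3/2$ can be beaten in polynomial time, at short horizons, or without Assumption~\ref{as:2} and a lower bound on the singular values. The conjecture of Jun et al.\ and Lu et al.\ thus fails on the class studied here, but we do not decide it for unrestricted instances.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bubeck, S., Dekel, O., Koren, T., Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}.

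Cand\`es, E., Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans.\ Inf.\ Theory}.

El Alaoui, A., Montanari, A. (2022). An information-theoretic view of stochastic localization. \emph{IEEE Trans.\ Inf.\ Theory}.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom.\ Funct.\ Anal.}

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab.\ Theory Relat.\ Fields}.

Huang, B., et al.\ (2021). Optimal gradient-based algorithms for non-concave bandit optimization. \emph{NeurIPS}.

Jang, K., Jun, K.-S., Yun, S.-Y., Kang, W. (2021). Improved regret bounds of bilinear bandits using action space analysis. \emph{ICML}.

Jang, K., Zhang, C., Jun, K.-S. (2024). Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. \emph{ICML}.

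Jun, K.-S., Willett, R., Wright, S., Nowak, R. (2019). Bilinear bandits with low-rank structure. \emph{ICML}.

Kang, Y., Hsieh, C.-J., Lee, T. C. M. (2022). Efficient frameworks for generalized low-rank matrix bandit problems. \emph{NeurIPS}. Revised version arXiv:2401.07298.

Kernfeld, E., Kilmer, M., Aeron, S. (2015). Tensor--tensor products with invertible linear transforms. \emph{Linear Algebra Appl.}

Lattimore, T., Hao, B. (2021). Bandit phase retrieval. \emph{NeurIPS}.

Lattimore, T., Szepesv\'ari, C. (2020). \emph{Bandit Algorithms}. Cambridge University Press.

Li, J., Yang, Y., Wang, Y., Tang, S. (2025). A unified regularization approach to high-dimensional generalized tensor bandits. arXiv:2501.10722.

Liptser, R., Shiryaev, A. (2001). \emph{Statistics of Random Processes I}. Springer.

Liu, Z., Kang, Y., Lee, T. C. M. (2026). Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025.

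Lu, Y., Meisami, A., Tewari, A. (2021). Low-rank generalized linear bandit problems. \emph{AISTATS}.

Ouimet, F. (2021). A precise local limit theorem for the multinomial distribution and some applications. \emph{J.\ Statist.\ Plann.\ Inference}.

Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

Rajaraman, N., Han, Y. (2026). The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.

Russo, D., Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. \emph{JMLR}.

Shi, C., Shen, C., Sidiropoulos, N. (2023). On high-dimensional and low-rank tensor bandits. \emph{ISIT}.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.}

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Xue, B., Cheng, J., Jing, H., Li, H., Qiu, S. (2026). Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324.

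Yi, Q., Yang, Y., Tang, S., Liu, J., Wang, Y. (2023). Efficient generalized low-rank tensor contextual bandits. arXiv:2311.01771.\par}

\appendix
\section{Notations and preliminaries}
The letters $c,C$ without subscripts denote constants that may change between lines. We use Bessel's inequality in this form: if $\E\zeta\zeta^\top\preceq I$ and $U$ takes values in a Euclidean space, then $\sum_i|\E[\zeta_iU]|^2\le\E|U|^2$. We also use the following known facts.

\begin{enumerate}
\item[(F1)] \emph{$K$-convexity} (Pisier, 1989, Chapter 2). If $g$ is a standard Gaussian vector and $\phi(g)$ takes values in a $k$-dimensional normed space, then
$\E\|\sum_ig_i\E[g_i\phi(g)]\|^2\le C\log^2(k+1)\,\E\|\phi(g)\|^2$.

\item[(F2)] \emph{Filtering} (Liptser and Shiryaev, 2001; Eldan, 2013). Let $z$ be finitely supported, and let $Y_t-tz$ be an independent Brownian motion. An observer of $Y$ has posterior mean $m_t$, covariance $C_t$ and third moments $K_t^i=\E_t[(z-m_t)_i(z-m_t)(z-m_t)^\top]$. Then $V_t=Y_t-\int_0^tm_u\,du$ is a Brownian motion in the observer's filtration. While no other data arrive,
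\[
dm_t=C_t\,dV_t,\qquad dC_t=\sum_iK_t^i\,dV_t^i-C_t^2\,dt .
\]

\item[(F3)] \emph{Designs.} Let $x$ be a random vector of dimension at most $p$ with $|x|\le1$ and $\E xx^\top\succeq(c_0/p)I$. By the matrix Chernoff bound (Tropp, 2012), some list of $O(p\log p/c_0)$ support points has $\sum_ix_ix_i^\top\succeq I$. Apply this to a whitened Kiefer--Wolfowitz design (Lattimore and Szepesv\'ari, 2020, Chapter 21). It follows that every finite arm set contains a list of $O(p\log p)$ arms with $\ip XA^2\le\sum_i\ip{X_i}A^2$ for all its arms $X$ and all $A$.

\item[(F4)] \emph{Nets and least squares.} The $d_1\times d_2$ matrices of rank at most $k$ in the Frobenius unit ball have an $\eta$-net of size $(C/\eta)^{(d+1)k}$ (Cand\`es and Plan, 2011). For independent Bernoulli data with mean vector $q^*$, least squares over a finite set $\mathcal N$ satisfies $|\hat q-q^*|^2\le C\min_{q\in\mathcal N}|q-q^*|^2+C\log(|\mathcal N|/\delta)$ with probability $1-\delta$, by Hoeffding's inequality and a union bound.

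\item[(F5)] \emph{Local limit theorem} (Ouimet, 2021). Uniformly in $q\in[1/4,3/4]$, the sum of a $\mathrm{Bin}(k,q)$ variable and an independent uniform variable on $[-1/2,1/2]$ is within $O(k^{-1/2})$ of $N(kq,kq(1-q))$ in total variation.

\item[(F6)] \emph{Uniform deviations} (Vershynin, 2018). Over a class of sets of VC dimension $v$, the expected largest deviation of a $K$-point empirical measure is at most $C\sqrt{v/K}$. An $n\times n$ standard Gaussian matrix has operator norm above $2\sqrt n+s$ with probability at most $2e^{-cs^2}$.
\end{enumerate}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:select}}
Here $\lesssim$ hides absolute constants and fixed powers of $\log\Lambda$.

Procedures that respect the stated budgets can be mixed, so their risk vectors form a convex subset of $\R^{\mathcal Z}$. If this set misses the open orthant where all coordinates are below $2\eta$, a separating hyperplane gives a prior of Bayes risk at least $2\eta$. It therefore suffices to bound the Bayes risk under an arbitrary prior, which we now fix.

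\paragraph{The observation process.}
On the time interval $[0,2]$ the learner receives three kinds of data. Write $\mathcal G_t$ for its information at time $t$, and $\E_t$, $\Var_t$, $m_t$, $C_t$ for posterior quantities.
\begin{enumerate}
\item It watches $Y_t$, where $Y_t-tz$ is a Brownian motion.
\item At the times of a Poisson process of rate $N$, it queries an $f$ that maximizes the posterior variance of $q_f(z)$.
\item It makes \emph{corrections}. For this it keeps matrices $G_1,\dots,G_J\succeq0$ with sum $I$, starting from $G_1=I$. Suppose that for some $l<J$ the matrix $G_l^{1/2}C_tG_l^{1/2}$ has top eigenvalue $\theta\ge4$, with unit eigenvector $v$. The learner sets $x=\theta^{-1/2}G_l^{1/2}v$, observes $\ip xz$ in standard Gaussian noise, and moves $xx^\top$ from $G_l$ to $G_{l+1}$. If such an eigenvalue occurs for $l=J$, then $z$ is \emph{revealed}.
\end{enumerate}
Corrections take no time and are repeated until none applies. From now on, quantities indexed by $t$ refer to the state after them. The revelation is only a device for the analysis, and we remove it at the end.

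\begin{lemma}[Bounded covariance]\label{lem:cov}
Almost surely there are finitely many corrections, their vectors satisfy $\sum xx^\top\preceq JI$, and $C_t\preceq4JI$ for all $t$. The probability that $z$ is revealed is at most $1/\Lambda$.
\end{lemma}
\begin{proof}
Since $xx^\top\preceq G_l/4$, each $G_l$ stays positive semidefinite. The matrices $xx^\top$ used at level $l$ sum to $G_{l+1}+\dots+G_J\preceq I$, which bounds $\sum xx^\top$.

Let $\Gamma$ be the current covariance and $\Psi=\sum_l2^l\tr(G_l\Gamma)$. Any observation decreases $\Gamma$ in conditional expectation, so $\Psi$ is a supermartingale between corrections. At a correction, $x^\top\Gamma x=1$ and $x^\top\Gamma G_l\Gamma x=\theta$. Comparison with the best linear estimator shows that the new covariance has conditional mean at most $\Gamma-\frac12\Gamma xx^\top\Gamma$. Hence the expected change of $\Psi$ is at most $-2^l\theta/2+2^l\le-2^l$.

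Initially $\Psi\le2\Lambda^2$, so the expected number of corrections is finite. A revelation requires $\Psi\ge2^{J+2}$, which has probability at most $1/\Lambda$ by the maximal inequality. Finally, when no correction applies, each term of $C_t=\sum_lC_t^{1/2}G_lC_t^{1/2}$ has norm at most $4$.
\end{proof}

Let $\lambda=(r/d)^{1/5}\le1$, and define
\begin{gather*}
P_t=C_t(C_t+\lambda I)^{-1},\qquad Q_t=I-P_t,\qquad \Sigma_t=C_t+\Lambda^{-2}I,\\
\sigma_t^2=\max_{f\in\mathcal F}\Var_tf(z),\qquad
\chi_t^2=\sum_i\|\Sigma_t^{-1/2}K_t^i\|_F^2,\qquad
\psi(t)=\E\log\det(I+C_t/\lambda).
\end{gather*}
The matrix $P_t$ is a soft projection onto the uncertain directions. By concavity $\psi$ is nonincreasing, and $0\le\psi\lesssim n$.

\begin{lemma}[Three budgets]\label{lem:budget}
We have $\int_0^2\E\sigma_t^2\,dt\le r+2$ and $\int_0^2\E\chi_t^2\,dt\lesssim n$. For $t\le u$,
\[
\E\|P_u-P_t\|_F^2\le8\big(\psi(t)-\psi(u)\big).
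\]
\end{lemma}
\begin{proof}
By Pinsker's inequality, a query of $f$ lowers the expected posterior entropy by at least $2\Var_tq_f(z)$. Hence $2N\int_0^2\E\max_f\Var_tq_f(z)\,dt\le\log|\mathcal Z|$. Applying \eqref{eq:nu} to two posterior samples gives $\Var_tf(z)\le2\nu^2\Var_tq_f(z)+1$. The first claim follows.

By (F2) and It\^o's formula, the drift of $\log\det\Sigma_t$ is at most
\[
-\frac12\sum_i\|\Sigma_t^{-1/2}K_t^i\Sigma_t^{-1/2}\|_F^2\le-\frac{\chi_t^2}{2(4J+1)}.
\]
Its jumps have nonpositive conditional mean by concavity, and it stays in an interval of length $n\log(1+4J\Lambda^2)$. This proves the second claim.

Let $x_1,\dots,x_n>0$ be the eigenvalues of $Q_tQ_u^{-1}=(C_t+\lambda I)^{-1}(C_u+\lambda I)$. Put $A=Q_t+Q_u\preceq2I$. The eigenvalues of $A^{-1/2}(Q_t-Q_u)A^{-1/2}$ are $(x_i-1)/(x_i+1)$. Therefore, using Taylor's formula in the second step,
\[
\|P_u-P_t\|_F^2\le4\sum_i\Big(\frac{x_i-1}{x_i+1}\Big)^2\le8\sum_i(x_i-1-\log x_i).
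\]
Since $\E_tC_u\preceq C_t$ we have $\E\sum_ix_i\le n$, while $-\E\sum_i\log x_i=\psi(t)-\psi(u)$.
\end{proof}

Give $\operatorname{span}\mathcal F$, which has dimension at most $(n+1)^2$, the norm $\|\cdot\|$ whose unit ball is $\operatorname{conv}(\pm\mathcal F)$. Set $h_t^2=\E\big(\sqrt n(\sigma_t+1)+\sqrt r\chi_t\big)^2$. Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:h}
\int_0^2h_t\,dt\lesssim\sqrt{nr}.
\end{equation}

\begin{lemma}[Gradients are small]\label{lem:grad}
Let $f\in\operatorname{span}\mathcal F$ and $\eta\in\R^n$ be random, with arbitrary dependence on each other, on $z$ and on future data. If $\E_t\eta\eta^\top\preceq C_t$, then $|\E\ip{\nabla f(m_t)}\eta|\le h_t(\E\|f\|^2)^{1/2}$.
\end{lemma}
\begin{proof}
Write $K_t(H)=(\ip{K_t^i}H)_i$. For each fixed $f$, Taylor expansion at $m_t$ is exact and gives $\Cov_t(z,f(z))=C_t\nabla f(m_t)+\frac12K_t(H_f)$. Thus
\[
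\Sigma_t^{1/2}\nabla f(m_t)=b_t(f)-\tfrac12\Sigma_t^{-1/2}K_t(H_f),\qquad
b_t(f)=\Sigma_t^{-1/2}\big[\Cov_t(z,f(z))+\Lambda^{-2}\nabla f(m_t)\big].
\]
Bessel's inequality and $\|\Sigma_t^{-1/2}\|_\op\le\Lambda$ give $|b_t(f)|\le(\sigma_t+1)\|f\|$. These relations hold for all $f$ at once, so we may substitute the random $f$.

Put $\zeta=\Sigma_t^{-1/2}\eta$, so that $\E_t\zeta\zeta^\top\preceq I$. Then $|\E_t\ip{b_t(f)}\zeta|\le\sqrt n(\sigma_t+1)(\E_t\|f\|^2)^{1/2}$. The third moment tensor is symmetric, so $\chi_t$ is the Hilbert--Schmidt norm of $H\mapsto\Sigma_t^{-1/2}K_t(H)$. By Bessel's inequality again,
\[
|\E_t\ip{\Sigma_t^{-1/2}K_t(H_f)}\zeta|\le\chi_t\Big(\sum_i\|\E_t[\zeta_iH_f]\|_F^2\Big)^{1/2}\le\chi_t\sqrt r\,(\E_t\|f\|^2)^{1/2}.
\]
Add the two bounds and apply the Cauchy--Schwarz inequality.
\end{proof}

We now pass from gradients to Hessians. If $\|A\|_\op\le1$, then $Ag$ plus a suitable independent Gaussian is standard Gaussian. Jensen's inequality and \eqref{eq:H} therefore give
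\begin{equation}\label{eq:contract}
\E\max_{f\in\mathcal F}|H_fAg|^2\le d .
\end{equation}
For independent standard Gaussian vectors $g,\tilde g$ define
\[
w_t=\E_{g,\tilde g}\max_{f\in\mathcal F}\ip{H_fP_tg}{P_t\tilde g}.
\]

\begin{lemma}[Hessians are weak]\label{lem:width}
$\int_0^1\E w_t\,dt\lesssim\lambda^{-2}\sqrt{nr}+\sqrt{\lambda nd}$.
\end{lemma}
\begin{proof}
Fix $t\in[0,1]$.

\emph{Step 1: a bilinear family of test arms.}
Let $\phi(g,\tilde g)\in\mathcal F$ attain the maximum in $w_t$. Set $f_{ij}=\E_{g,\tilde g}[g_i\tilde g_j\phi]$ and $H_{ij}=H_{f_{ij}}$. These are $\mathcal G_t$-measurable. Bessel's inequality, and (F1) applied once in each variable, give
\begin{equation}\label{eq:K}
\sum_{i,j}\|H_{ij}\|_F^2\le r,\qquad \E_{g,\tilde g}\Big\|\sum_{i,j}g_i\tilde g_jf_{ij}\Big\|^2\lesssim1 .
\end{equation}
For an $n\times n$ matrix $A$, let $\Phi(A)$ be the matrix whose $j$th column is $\sum_iH_{ij}Ae_i$. Then $\ip{\Phi(A)}{A'}=\E_{g,\tilde g}\ip{H_\phi Ag}{A'\tilde g}$. Hence $\ip{\Phi(P_t)}{P_t}=w_t$, and by \eqref{eq:contract}
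\begin{equation}\label{eq:Phi}
|\ip{\Phi(A)}{A'}|\le\sqrt d\,\min\{\|A\|_\op\|A'\|_F,\ \|A\|_F\|A'\|_\op\}.
\end{equation}

\emph{Step 2: testing along the path of the posterior mean.}
Adjoin an independent Brownian motion $\widetilde V$ to the filtration. This changes no posterior. For $0\le u\le\lambda$ put
\[
D_u=m_{t+u}-m_t,\qquad B_u=\int_t^{t+u}\big(Q_s\,dV_s+(I-Q_s^2)^{1/2}d\widetilde V_s\big).
\]
By L\'evy's theorem $B$ is a Brownian motion independent of $\mathcal G_t$. Take $g=B_\lambda/\sqrt\lambda$, a fresh standard Gaussian $\tilde g$, and
\[
f=\sum_{i,j}g_i\tilde g_jf_{ij},\qquad \eta=\sqrt\lambda\,P_{t+\lambda}\tilde g .
\]
We have $\E_{t+\lambda}\eta\eta^\top=\lambda P_{t+\lambda}^2\preceq C_{t+\lambda}$, and hence also $\E_t\eta\eta^\top\preceq C_t$. So Lemma~\ref{lem:grad} applies at both times. Subtracting and using \eqref{eq:K} gives $|\E\ip{H_fD_\lambda}\eta|\lesssim h_t+h_{t+\lambda}$. After averaging over $\tilde g$ this reads
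\begin{equation}\label{eq:test}
|\E\ip{\Phi(D_\lambda B_\lambda^\top)}{P_{t+\lambda}}|\lesssim h_t+h_{t+\lambda}.
\end{equation}

\emph{Step 3: integration by parts.}
The process $D$ is a bounded martingale and $B$ is continuous. By (F2) their covariation has density $C_sQ_s=\lambda P_s$. Therefore
\begin{equation}\label{eq:parts}
D_\lambda B_\lambda^\top=\lambda\int_0^\lambda P_{t+u}\,du+E_1+E_2,\qquad
E_1=\int_0^\lambda D_{u-}\,dB_u^\top,\quad E_2=\int_0^\lambda dD_u\,B_u^\top .
\end{equation}
We claim that $\E\|\Phi(E_1)\|_F^2$ and $\E\|\Phi(E_2)\|_F^2$ are both $\lesssim\lambda r$. By Lemma~\ref{lem:cov}, every increment of $D$ has covariance at most $4JI$ given the past. It\^o's isometry then gives
\[
\E\|\Phi(E_1)\|_F^2=\int_0^\lambda\sum_{i,j}\E|H_{ij}D_u|^2\,du\le4J\lambda r .
\]

For $E_2$ we use the dyadic decomposition of Menshov and Rademacher. For $0<u\le\lambda$, let $u_k$ be the largest multiple of $\lambda2^{-k}$ strictly below $u$, and write
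\[
B_u=\sum_{k=1}^{J'}(B_{u_k}-B_{u_{k-1}})+(B_u-B_{u_{J'}}).
\]
The $k$th term is constant on each of $2^k$ intervals. Its value $b$ on an interval is known at the left endpoint, and $\E_tbb^\top\preceq\lambda2^{-k}I$. The interval thus contributes to $\Phi(E_2)$ a martingale difference of second moment at most
\[
4J\,\E\sum_j\Big\|\sum_ib_iH_{ij}\Big\|_F^2\le4J\lambda2^{-k}r .
\]
So each level has second moment at most $4J\lambda r$.

For the remainder, use $\|\Phi(ab^\top)\|_F\le\sqrt r|a||b|$. By the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities, its second moment is at most
\[
r\Big(\E\sup_u|B_u-B_{u_{J'}}|^4\Big)^{1/2}\big(\E(\tr[D]_\lambda)^2\big)^{1/2}\le Cr\,\lambda n2^{-J'/2}\Lambda^2 .
\]
Taking $J'=\lceil6\log_2\Lambda\rceil$ and summing the levels in $L^2$ proves the claim.

\emph{Step 4: conclusion.}
Insert \eqref{eq:parts} in \eqref{eq:test} and use $\|P_{t+\lambda}\|_F\le\sqrt n$. This gives
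\[
\Big|\lambda\int_0^\lambda\E\ip{\Phi(P_{t+u})}{P_{t+\lambda}}\,du\Big|\lesssim h_t+h_{t+\lambda}+\sqrt{nr}.
\]
By \eqref{eq:Phi}, $\ip{\Phi(P_{t+u})}{P_{t+\lambda}}$ differs from $w_t$ by at most $\sqrt d\,(\|P_{t+u}-P_t\|_F+\|P_{t+\lambda}-P_t\|_F)$. Lemma~\ref{lem:budget} now yields
\[
\E w_t\lesssim\lambda^{-2}\big(h_t+h_{t+\lambda}+\sqrt{nr}\big)+\sqrt{d\,(\psi(t)-\psi(t+\lambda))}.
\]
Integrate over $t$, using \eqref{eq:h} and $\int_0^1(\psi(t)-\psi(t+\lambda))\,dt\le\lambda\psi(0)\lesssim\lambda n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $f_z$ be a best arm for $z$, and write $H$ for its Hessian. The learner draws $t$ uniformly from $[0,1]$, samples $z'$ from the posterior at time $t+1$, and returns $f_{z'}$.

Fix $t$. Given $\mathcal G_{t+1}$, the points $z,z'$ are independent and identically distributed (the Nishimori identity). The Bayes risk is therefore $\E[f_z(z)-f_z(z')]$. With $m=m_{t+1}$ and $a=z-z'$, expansion at $m$ shows that it equals
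\begin{equation}\label{eq:risk}
\E\ip{\nabla f_z(m)}{z-m}+\tfrac12\E\,a^\top Ha-\E\ip H{C_{t+1}} .
\end{equation}
The first term is at most $h_{t+1}$ by Lemma~\ref{lem:grad}. The last is at most $4J\sqrt{nr}$ in absolute value.

For the middle term put $g=Y_{t+1}-Y_t-z$ and $g'=Y_{t+1}-Y_t-z'$, so that $a=g'-g$. The vector $g$ is standard Gaussian and independent of $(z,\mathcal G_t)$. By exchangeability $g'$ is standard Gaussian and independent of $\mathcal G_t$, although it depends on $g$ and $z$. With $P=P_t$ and $Q=Q_t$,
\[
a^\top Ha=\ip{HPg'}{Pg'}+\ip{HPg}{P(g-2g')}+\ip{Qa}{H(I+P)(g'-g)} .
\]
We bound the means of the three terms.
\begin{itemize}
\item The first is at most $\E\max_f\ip{PH_fP}{g'g'^\top-I}+\sqrt{nr}$. By Jensen's inequality we may replace $I$ by $g''g''^\top$ for an independent copy $g''$. The vectors $(g'\pm g'')/\sqrt2$ are independent standard Gaussians, so the bound becomes $2\E w_t+\sqrt{nr}$.
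\item Since $g$ is independent of $(H,P)$, we have $\E|HPg|^2\le r$. The second is therefore at most $3\sqrt{nr}$.
\item We have $\E|Qa|^2=2\E\tr(QC_{t+1}Q)\le2\E\tr(QC_tQ)\le\lambda n$. By \eqref{eq:contract}, applied to $g$ and to $g'$, the third is at most $4\sqrt{\lambda nd}$.
\end{itemize}
Average \eqref{eq:risk} over $t$. By \eqref{eq:h} and Lemma~\ref{lem:width}, the Bayes risk is
\[
\lesssim\lambda^{-2}\sqrt{nr}+\sqrt{\lambda nd}=2\sqrt{nd}\,(r/d)^{1/10}.
\]

It remains to respect the budgets. The actual procedure stops and returns any arm if a revelation, or more than $8N$ queries, would be needed. This has probability at most $1/\Lambda+e^{-4N}\le2/\Lambda$, so it adds at most $4$ to the risk.

All Gaussian data can be generated from the single sample. Indeed, if $U_1,U_2$ are independent with $U_i\sim N(A_iz,A_i)$, then $U_1+U_2$ is sufficient for $z$. So the pair can be sampled from its sum without knowing $z$. Rescale the given sample to have $A=(J+2)I$. Split off $2I$ to obtain $Y_2$, and fill in the path by a Brownian bridge. Split off $xx^\top$ from the unused remainder at each correction, which Lemma~\ref{lem:cov} permits.
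\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}
Here $\lesssim$ has the meaning of $\tO$. Since $d\ge\rho^{10}$, a long horizon gives
\begin{equation}\label{eq:small}
\tau\le\frac{\omega^2}{\sqrt\iota\,p^2\rho^2}.
\end{equation}
We begin with two reductions.

\emph{Finite arm set.} By (F3) there is an \emph{exploration list} of $\tO(p)$ arms with $A=\sum_iX_i\otimes X_i\succeq I$. The least squares map $(x_i)\mapsto A^{-1}\sum_ix_iX_i$ is then a contraction. We keep only this list and a $1/T$-net of $\mathbb X$, which adds at most $M$ to the regret.

\emph{Binary rewards.} Clip each reward minus $\mu(0)$ to $[-b,b]$, where $b=M+C\sigma_0\sqrt{\log(T/\delta)}$. If the result is $y$, draw a bit of mean $\frac12+\frac y{4b}$. Clipping changes this mean by at most $\delta/T$. So, outside an event of probability $\delta$, the first $T$ bits can be coupled with exact Bernoulli observations of mean $q(\ip X{W^*})$, where
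\[
q(x)=\frac12+\frac{\mu(x)-\mu(0)}{4b}\in\Big[\frac14,\frac34\Big],\qquad q',\,|q''|,\,1/q'\lesssim1 .
\]
We work in this exact model and extend $q$ affinely outside $[-1,1]$. Stopping a stage at round $T$ can only lower its regret.

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
Pull each arm of the exploration list $\lceil1/\tau\rceil$ times. Let $x_i=\ip{X_i}{W^*}$, and write the average of the bits as $q(x_i)+\xi_i$. The $\xi_i$ are independent, centered and $\sqrt\tau$-sub-Gaussian. Applying $q^{-1}$ gives $x_i+\xi_i/q'(x_i)+\tO(\xi_i^2)$. Let $\widetilde W$ be the least squares fit to these values.

With high probability the last terms contribute $\tO(\sqrt p\,\tau)\lesssim\sqrt{d\tau}$ in Frobenius norm. The middle terms contribute an error that is $\tO(\sqrt\tau)$-sub-Gaussian in every direction. A union bound over the slices and over $1/4$-nets of unit vectors gives $\|\widetilde W-W^*\|_\op\le\varepsilon=\tO(\sqrt{d\tau})$. By \eqref{eq:small}, $\varepsilon\le\omega/16$.

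Delete the singular values of $\widetilde W$ below $\omega/2$. By Weyl's inequality the result has the same slice ranks $r_k$ as $W^*$, and lies within $2\varepsilon$ of it in operator norm. Use its singular bases, and let $S$ hold its singular values. The upper left block of $W^*$ is then invertible and has the rank of $W^*$. So its Schur complement vanishes, which is \eqref{eq:chart}. Finally $n=\sum_kr_k(d-r_k)\le d\bar r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
In phase $j=1,\dots,\lceil\log_2(1/\Delta')\rceil$, take the list of (F3) for the surviving arms and pull each member $k_j$ times. Fit $\widehat W$ by least squares, through the link $q$, over a net of the tensors of total rank at most $\bar r$ in the unit ball. Take the mesh to be the reciprocal of the number of pulls in the phase.

There are at most $(d_3+1)^{\bar r}$ rank profiles, so (F4) gives $k_j\sum_i\ip{X_i}{\widehat W-W^*}^2\lesssim d\bar r$ with high probability. For a suitable $k_j=\tO(4^jd\bar r)$, every surviving arm therefore has $|\ip X{\widehat W-W^*}|\le2^{-j}$. Delete the arms whose estimated gap among the survivors exceeds $2\cdot2^{-j}$. The best arm of the finite set survives, and all survivors are within $4\cdot2^{-j}$ of it. Phase $j$ costs $\tO(2^jpd\bar r)$. Summing over $j$ completes the proof.
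\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
\emph{Step 1: the selection problem.}
Consider the set of $z$ with $\sqrt\tau\|z_i\|_\op\le2\varepsilon$ and $\|W(z)\|_F\le1$, which contains $z^*$. Let $\mathcal Z$ be a net of it with mesh $(\omega/(pT))^C$. Then $\log|\mathcal Z|\lesssim d\bar r$.

Define $W_2(z)$ by replacing the lower right block of \eqref{eq:chart} with $\tau z_1S^{-1}z_2$. The resolvent identity, the inequality $\bar rd^3\le p^2$ and \eqref{eq:small} give
\begin{equation}\label{eq:cubic}
\|W(z)-W_2(z)\|_F\le C\sqrt{\bar r}\,\varepsilon^3/\omega^2\le\tau/\omega .
\end{equation}
For $X\in\mathbb X'$ set $f_X(z)=\frac\omega{\beta\tau}\ip X{W_2(z)}$ and $q_{f_X}(z)=q(\ip X{W(z)})$, with $\beta\ge4$ chosen below. By \eqref{eq:cubic}, condition \eqref{eq:nu} holds with $\nu\lesssim\omega/\tau$. We may take $\Lambda$ polynomial in $pT/\omega$.

Let $X_{22}$ be the lower right block of $X$. The quadratic part of $f_X$ is $\frac\omega\beta\ip{X_{22}}{z_1S^{-1}z_2}$, so
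\[
|H_{f_X}z|^2\le4\beta^{-2}\big(\|X_{22}z_2^\top\|_F^2+\|z_1^\top X_{22}\|_F^2\big).
\]
Let $z$ be standard Gaussian. The mean of the left side is $\|H_{f_X}\|_F^2$. The mean of the right side is at most $8r/\beta^2$, because every $r_k\le r$. Uniformly in $X$, the right side is also at most $4\beta^{-2}(\|z_1\|_\op^2+\|z_2\|_\op^2)$, which has mean $O((d+\log d_3)/\beta^2)$. So \eqref{eq:H} holds for some $\beta\lesssim1$.

\emph{Step 2: the Gaussian sample.}
Pull an exploration arm $X$ in two batches of $k$ pulls, and let $x=\ip X{W^*}$. The first batch gives $x_0\in[-1,1]$ with $|x_0-x|\lesssim k^{-1/2}$, except with probability $1/k$. Apply (F5) to the second batch. Then replace the Gaussian mean by its linearization at $x_0$, and the variance by its value at $x_0$. These steps cost $\tO(k^{-1/2})$ in total variation. A known affine map now yields a Gaussian of mean $x$ and known variance $\tO(1/k)$.

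Do this for the whole list with a suitable $k=\tO(1/\tau)$, apply least squares, and add independent Gaussian noise to make the covariance isotropic. Reading off the coordinates \eqref{eq:chart} gives a sample within $\tO(p\sqrt\tau)\lesssim1/\rho$ of $N(z^*,I/(J+2))$ in total variation. This takes $\tO(p/\tau)$ pulls.

\emph{Step 3: cost and accuracy.}
Run the procedure of Theorem~\ref{thm:select}. Each query costs $\tO(\Delta)$. Since $\omega\sqrt{\bar r}\le1$ and $\bar r\le rd_3$, all queries together cost
\[
\lesssim\Big(\frac{\omega^2d\bar r}{r\tau^2}+1\Big)\Delta
=\frac{d^2(\bar r/r)\,\omega\sqrt{\bar r}}\tau+\Delta\lesssim\frac p\tau .
\]
For a large enough exponent in the mesh, replacing $z^*$ by its nearest net point changes the law of the data by at most $1/T$ in total variation, and every gap by at most $1/T$. All gaps in $\mathbb X'$ are $O(\Delta)$, so the total variation errors add $\tO(\Delta/\rho)$ to the expected gap. By Theorem~\ref{thm:select} and \eqref{eq:cubic}, that expected gap is
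\[
\lesssim\frac\tau\omega\cdot\frac{\sqrt{nd}}\rho+\frac\tau\omega+\frac1T+\frac\Delta\rho\lesssim\frac\Delta\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
In the first branch, Lemma~\ref{lem:elim} gives regret $\tO(\sqrt{pd\bar rT})$. This is trivial if $T\le pd\bar r$.

In the second branch, exploration and localization cost $\tO(p/\tau)$. So does elimination, because $pd\bar r/\Delta=p\omega\sqrt{\bar r}/\tau\le p/\tau$. By Markov's inequality each run of Corollary~\ref{cor:select} returns an arm of gap $\tO(\Delta/\rho)$ with probability at least $1/2$. Hence some run does so with probability at least $1-\delta$. Successive elimination on logarithmically many arms has regret $\tO(\sqrt T)$ against the best of them, with probability $1-\delta$. By \eqref{eq:tau},
\[
R_T\lesssim\frac p\tau+\frac{T\Delta}\rho+\sqrt T\lesssim\sqrt{\kappa/\rho}\,\sqrt{pd\bar rT}.
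\]
For long horizons the algorithm takes the better branch. The last form of the bound follows from $\sqrt{\kappa\bar r}\le\kappa\sqrt{\bar r}=1/\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Step 1: a random code.}
Let $k=\sqrt n$ and $K=\lceil e^k\rceil$. Let $\pi$ be the law of two independent $N(0,I_n/n)$ vectors, and draw $\theta_i=(x_i,y_i)$ independently from $\pi$ for $i\le K$. With positive probability the following all hold, and we fix such a draw.
\begin{enumerate}
\item[(C1)] $|x_i|,|y_i|\in[0.9,1.1]$, and $|\ip{x_i}{x_j}|,|\ip{y_i}{y_j}|\le0.1$ for $i\ne j$.
\item[(C2)] For each $b\in\R^n$, fewer than $n$ indices are \emph{exceptional} for $b$, meaning that $\ip{x_i}b^2>Ck|b|^2/n$. The same holds for the $y_i$.
\item[(C3)] For each polynomial $h$ of degree at most four and each interval $U$, the fraction of indices with $h(\theta_i)\in U$ is within $Cn^2e^{-k/2}$ of $\pi(h\in U)$.
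\end{enumerate}
Indeed, (C1) fails with probability at most $CK^2e^{-cn}$. By (F6) and a union bound over $K^n$ choices, every matrix formed from $n$ of the $x_i$ has squared operator norm at most $Ck$ with high probability, which gives (C2). The sets in (C3) have VC dimension $O(n^4)$, so (F6) gives (C3).

\emph{Step 2: the instances.}
For a small constant $c_1$, put $\alpha=c_1k/\log(nT)$ and $\epsilon=nd_3\sqrt{\alpha/T}\le1/2$. Define
\[
W(u,v)=\frac12\binom1{\sqrt\epsilon\,u}\binom1{\sqrt\epsilon\,v}^{\!\top},\qquad
X_i=\frac12\begin{pmatrix}1&0\\0&x_iy_i^\top\end{pmatrix}.
\]
Each slice of an arm is $d_3^{-1/2}$ times either some $X_i$ or $O/\sqrt{n+1}$ with $O$ orthogonal. All combinations are allowed. Independent Haar matrices verify Assumption~\ref{as:2}. Each slice of the parameter is $d_3^{-1/2}W(\theta_i)$ for an independent uniform index $i$. By (C1) the required bounds on norms and singular values hold.

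The regret is a sum over slices. Fix one slice, call its index $i^*$, and tell the policy all the other indices. It then observes $\ip X{W(\theta_{i^*})}/d_3$ in standard Gaussian noise. We have
\[
\ip{X_i}{W(u,v)}=\tfrac14\big(1+\epsilon\ip{x_i}u\ip{y_i}v\big).
\]
So a wrong $X_i$ has gap at least $\epsilon/(8d_3)$, and an orthogonal arm has gap at least $1/(8d_3)$.

Suppose the regret in this slice is below $\epsilon T/(16d_3)$. Then fewer than $\epsilon T$ orthogonal arms are played, and the most played index $\hat\imath$ equals $i^*$. It therefore suffices to show $\mathbb P(\hat\imath=i^*)\le1/2$ for policies that never play more than $\epsilon T$ orthogonal arms. Summing over slices then gives $\E R_T\ge\epsilon T/32$, which is the stated bound.

\emph{Step 3: information under the Gaussian prior.}
Run the same policy on the same arms, but with $\theta=(u,v)\sim\pi$. Let $\mathcal D$ be the transcript, including the policy's randomness. Given $v$, the mean reward in round $t$ is affine in $u$, with some slope $s_t$. So the posterior of $u$ given $v$ and the first $t$ rounds is Gaussian, with a mean $m_t$ and covariance at most $I/n$. Put $A_u=\frac1n\E\sum_t|s_t|^2<\infty$, and define $A_v$ symmetrically. The Gaussian update formulas and Doob's inequality give
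\[
I(u;\mathcal D\mid v)\le A_u/2,\qquad \E\max_t|m_t|^2\le4A_u/n .
\]

The increment $m_t-m_{t-1}$ is a multiple of a vector $b_t$ that is determined by $v$ and the transcript before the $t$th reward. Just before that reward, add to a list the index being played, if any, and all indices exceptional for $m_{t-1}$ or $b_t$. An index not added in round $t$ satisfies
\[
|\ip{x_i}{m_t}|\le3\sqrt{Ck/n}\,\max_j|m_j| .
\]
Hence, if $i$ is first added in round $t$, then $|\ip{x_i}{m_{t-1}}|$ obeys this bound (recall $m_0=0$). Moreover $\ip{x_i}{u-m_{t-1}}$ is then conditionally a centered Gaussian of variance at most $2/n$. There are at most $2nT$ additions, so a union bound gives
\[
n\,\E\max_{i\text{ played}}\ip{x_i}u^2\le C\big(kA_u/n+\log(nT)\big).
\]

The slope in $v$ has squared norm at most $\epsilon^2\ip{x_i}u^2/d_3^2$ for the arm $X_i$, and at most $\epsilon(1+|u|^2)/(nd_3^2)$ for an orthogonal arm. Since $\alpha=T\epsilon^2/(nd_3)^2$ and $k^2=n$,
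\[
A_v\le C\alpha\big(kA_u/n+\log(nT)\big)\le Cc_1(A_u+k).
\]
The same holds with $u$ and $v$ exchanged, so $A_u+A_v\le k/16$ when $c_1$ is small. As $u$ and $v$ are independent,
\[
I(\theta;\mathcal D)\le I(u;\mathcal D\mid v)+I(v;\mathcal D\mid u)\le k/32 .
\]

\emph{Step 4: return to the code.}
Let $\mathbb P_\pi$ be the law of $\mathcal D$ in Step 3, and let $h(\theta,\mathcal D)=\log(d\mathbb P_\theta/d\mathbb P_\pi)(\mathcal D)$. Under the Gaussian prior $\E\max\{h,0\}\le I(\theta;\mathcal D)+1$. So $h\le k/4$ with probability at least $3/4$.

Put $F=e^h\mathbf 1\{h\le k/4\}=\int_0^{e^{k/4}}\mathbf 1\{\log s<h\le k/4\}\,ds$. For fixed $\mathcal D$, the function $h$ is a polynomial of degree at most four in $\theta$. By (C3),
\[
\Big|\frac1K\sum_iF(\theta_i,\mathcal D)-\int F(\theta,\mathcal D)\,d\pi(\theta)\Big|\le Cn^2e^{-k/4}.
\]
Integrate against $\mathbb P_\pi$. It follows that, under the uniform prior on the code, $h(\theta_{i^*},\mathcal D)\le k/4$ with probability at least $3/4-Cn^2e^{-k/4}$. Under that same prior,
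\[
\mathbb P(\hat\imath=i^*,\ h\le k/4)=\frac1K\int F(\theta_{\hat\imath},\mathcal D)\,d\mathbb P_\pi\le e^{-3k/4}.
\]
Thus $\mathbb P(\hat\imath=i^*)\le1/4+Cn^2e^{-k/4}+e^{-3k/4}\le1/2$ for large $n$. \qed

\end{document}
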